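# Non-Exchangeable One-Inclusion Prediction: Optimal Learning under Unknown Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data distribution changes over time, a learner must decide how much of the past to trust. The sharpest guarantees assume that the amount of drift is known. Existing adaptive methods lose logarithmic factors, and Hanneke and Yang (2019) asked whether the known-drift guarantee can be attained without that knowledge. We show that it can. Our main tool is the swap argument behind non-exchangeable conformal risk control, applied to the length of the training window. It yields a single classifier that, for realizable targets, is minimax optimal up to a universal constant at every round and for every drift profile. The result also holds with high probability, and it covers multiclass and partial concept classes, where uniform convergence can fail. In the agnostic case a per-round guarantee of this kind is impossible, but a randomized rule attains the cumulative guarantee of Hanneke and Yang with no information about the drift.

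## 1 Introduction

A deployed predictor is usually trained on data from several earlier versions of its environment. Old examples reduce variance, but may describe a task that no longer exists. For binary classification this trade-off is well understood when the **drift rate** is given. If consecutive distributions are within total variation distance $\Delta$ and the labels are realizable by a class of VC dimension $d$, the optimal error is of order $\sqrt{d\Delta}$ (Helmbold and Long, 1994; Long, 1999).

In practice the drift is neither known nor constant, and the theory for that case has two gaps. First, adaptive methods pay **extra logarithmic factors** (Hanneke et al., 2015; Mazzetto and Upfal, 2023). Second, these methods choose a window by **uniform convergence**, which is unavailable for many learnable multiclass and partial concept classes. We close both gaps with **non-exchangeable one-inclusion prediction**, which builds on the argument of Farinhas et al. (2024). Our contributions are:

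- We give a classifier with no drift parameter whose error at every round is within a constant factor of the minimax error for known drift (Theorem 2 and Proposition 1). After an unknown change point, a variant loses only a factor of two in the classical one-inclusion bound.
- Theorem 3 gives the same rate with high probability. This removes the logarithm from the bound of Hanneke et al. (2015) and extends it to every class of finite Daniely–Shalev-Shwartz dimension.
- For agnostic learning, adaptation at a single round $t$ costs a factor of order $\sqrt{\log t}$ (Proposition 2), while adaptation in cumulative risk costs a constant (Theorem 4). The latter answers the question of Hanneke and Yang (2019) in their setting.

Table 1 places these results among earlier ones. When discussing one round we index examples by age: $Z_0=(X_0,Y_0)$ is the test example, $Z_i$ was observed $i$ steps earlier, and $P_i$ is its law.

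> **Definition 1 (Drift profile).** A drift profile for $P_0,\dots,P_n$ is a sequence $0=\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_n$ with $d_{\rm TV}(P_i,P_0)\le\varepsilon_i$. For $D>0$, let
> $$\Phi_D(\varepsilon)=\min_{1\le m\le n+1}\ \frac1m\Big(D+\sum_{i=1}^{m-1}\varepsilon_i\Big).$$

**Table 1.** Guarantees under drift. Here $m$ is the window length and $\delta$ is the failure probability.

| Method | Setting | Drift | Estimation term |
|---|---|---|---|
| Long (1999) | realizable, binary | known | $d/m$ |
| Hanneke et al. (2015) | realizable, binary | unknown | $(d\log(m/d)+\log(1/\delta))/m$ |
| **Theorems 2 and 3** | realizable, also multiclass and partial | unknown | $d/m$ and $(d+\log(1/\delta))/m$ |
| Hanneke and Yang (2019) | agnostic, cumulative | known | $\sqrt{d/m}$ |
| Mazzetto and Upfal (2023) | agnostic, per round | unknown | $\sqrt{(d+\log(\log(m+1)/\delta))/m}$ |
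| **Theorem 4** | agnostic, cumulative | unknown | $\sqrt{d/m}$ |

## 2 Background

We recall one-inclusion prediction in §2.1, the swap argument in §2.2, and the adaptation problem in §2.3.

### 2.1 One-inclusion prediction

Let $\mathcal Y$ be a finite label set and $\mathcal H$ a nonempty class of possibly partial functions $\mathcal X\to\mathcal Y$. No bound below depends on $|\mathcal Y|$. We take $\mathcal X$ countable only to avoid questions of measurability.

A *sample* is a finite sequence of labeled points. It is *realizable* if some $h\in\mathcal H$ labels all of them correctly, where an undefined value counts as a mistake. A *predictor* $g$ assigns a distribution over labels to each input. Its loss is $\ell(g,(x,y))=1-g(y\mid x)$, and its risk under $P$ is $R_P(g)$. Predicting the most likely label gives a deterministic classifier with at most twice this risk.

A nonempty set $C\subseteq\mathcal Y^j$ is a *pseudo-cube* if, for every $y\in C$ and every coordinate $i$, some element of $C$ differs from $y$ exactly at $i$. The *DS dimension* $d$ of $\mathcal H$ is the largest $j$ such that the realizable labelings of some $j$ points contain a pseudo-cube (Daniely and Shalev-Shwartz, 2014). For two labels this is the VC dimension. We assume $1\le d<\infty$, and write $S_{-i}$ for $S$ without its entry $z_i$.

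> **Lemma 1 (Leave-one-out bound).** Let $\mathcal S$ be a family of samples closed under reordering and deletion. Suppose there is no $x\in\mathcal X^{r+1}$ for which $\{y:(x,y)\in\mathcal S\}$ contains a pseudo-cube. Then there is an order-invariant map $G$ from samples to predictors such that
> $$\sum_i\ell(G(S_{-i}),z_i)\le r\qquad\text{for every }S=(z_i)_i\in\mathcal S.$$

The binary case is due to Haussler et al. (1994). The multiclass density bound is due to Pabbaraju (2026), building on Hanneke et al. (2026). App. A includes a proof for completeness. If a test point and $m-1$ training points are exchangeable and realizable, the lemma gives expected loss at most $d/m$.

### 2.2 Non-exchangeable conformal risk control

Let $Z=(Z_0,\dots,Z_n)$, and let $Z^i$ be $Z$ with entries $0$ and $i$ exchanged. Extending Barber et al. (2023) and Angelopoulos et al. (2024), Farinhas et al. (2024) bound the risk of a threshold chosen from non-exchangeable data in three steps.

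1. Compare the threshold with an **oracle threshold** that also sees the test example.
2. Average the oracle's loss over the sequences $Z^i$, with weights $w_i$.
3. Pay for each swap using their Lemma 1: for measurable $f$ with values in $[A,B]$,
$$|\mathbb E_Pf-\mathbb E_Qf|\le(B-A)\,d_{\rm TV}(P,Q).\tag{1}$$

The resulting penalty is $(B-A)\sum_iw_i\,d_{\rm TV}(Z,Z^i)$. The first step needs a loss that is monotone in the threshold, and the user supplies the weights.

### 2.3 Learning under drift

For independent examples and a realizable target, the benchmark for known drift is $\Phi_d(\varepsilon)$. Hanneke et al. (2015) approach it adaptively for binary classes with a fixed input distribution, but with $d\log(m/d)$ in place of $d$.

For agnostic learning we use the setting of Hanneke and Yang (2019), including their measurability conventions. Time now runs forward. The observations $\xi_t\sim Q_t$ are independent, and $\mathcal F$ is a class of $[0,1]$-valued loss functions of pseudo-dimension $d\ge1$. The learner picks $\hat f_t\in\mathcal F$ before seeing $\xi_t$, and has excess risk
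$$e_t=\mathbb E[\hat f_t(\xi_t)]-\inf_{f\in\mathcal F}Q_tf.$$
Let $\rho(Q,Q')=\sup_{f\in\mathcal F}|Qf-Q'f|$. Given numbers $\Delta_t\ge\rho(Q_t,Q_{t-1})$, their Theorem 2 provides a rule with
$$\sum_{t=1}^Te_t\ \le\ C\sum_{t=2}^T\ \min_{1\le m<t}\Big(\sum_{q=t-m+1}^{t}\Delta_q+\sqrt{d/m}\Big).\tag{2}$$
They leave open whether (2) is attainable without access to the $\Delta_t$. Here and below, $C$ denotes a universal constant.

## 3 Non-exchangeable one-inclusion prediction

We now describe a learner that, for independent examples, satisfies
$$\mathbb E[\text{test loss}]\le C\Big(\inf_{h\in\mathcal H}R_{P_0}(h)+\Phi_d(\varepsilon)\Big)$$
for all drift profiles at once. The length of the training window plays the role of the threshold in §2.2.

The test loss is not monotone in this length, so the first step of §2.2 needs a replacement. We arrange that the learner's window and the oracle's window end at the same place for all but $O(d)$ swaps. Stopping when the data ceases to be realizable would not achieve this, since a minimal non-realizable sample can be arbitrarily large. We therefore test realizability only on small subsamples.

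Fix a tolerance $k\in\{0\}\cup\{d,d+1,\dots\}$. Set $r=d$ if $k=0$, and $r=41k-1$ otherwise.

> **Definition 2 (Admissible sample).** A sample is admissible if each of its subsamples with at most $r+1$ points becomes realizable after deleting at most $k$ points.

Three properties follow directly.

- **(A1)** Admissibility is preserved by reordering and deletion.
- **(A2)** A sample on which some $h\in\mathcal H$ makes at most $k$ mistakes is admissible.
- **(A3)** An inadmissible sample has an inadmissible subsample with at most $r+1$ points.

Let $G$ be the rule of Lemma 1 for the admissible samples, which exists by Lemma 2 below. Our learner is
$$\mathcal A_k(z_1,\dots,z_n)=G(z_1,\dots,z_{\hat n}),\qquad \hat n=\max\{j\ge0:(z_1,\dots,z_j)\text{ is admissible}\}.\tag{3}$$
It reads backwards in time until it finds a small certificate of change, and trains on the examples read before that step.

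### 3.1 Formal guarantees

We begin with two combinatorial facts, proved in Apps. B and C. The first says that the admissible samples still have small dimension. The second says that choosing the window from the data at most doubles the leave-one-out bound.

> **Lemma 2.** The admissible samples satisfy the hypothesis of Lemma 1 with the value of $r$ above.

> **Lemma 3.** Let $z$ be any sample, and let $I$ index its longest admissible prefix. Then $\sum_{i\in I}\ell(\mathcal A_k(z_{-i}),z_i)\le2r$.

Write $L(Z)=\ell(\mathcal A_k(Z_1,\dots,Z_n),Z_0)$ for the test loss. The oracle window $N(Z)$ is the length of the longest admissible prefix of $(Z_0,\dots,Z_n)$. Our first theorem makes no assumption on the joint law.

> **Theorem 1 (Non-exchangeable one-inclusion bound).** For every $1\le m\le n+1$, with $N_m=\min\{m,N(Z)\}$ and $2r/0=\infty$,
> $$\mathbb E[L(Z)]\le\mathbb E\Big[\min\Big\{1,\frac{2r}{N_m}\Big\}\Big]+\sum_{i=1}^{m-1}\frac{d_{\rm TV}(Z,Z^i)}{i+1}.$$

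The proof (App. D) follows §2.2, with weights that are uniform on the oracle window. Under independence we can apply (1) conditionally, which in effect replaces the factors $1/(i+1)$ by $O(1/m)$. This gives the main result (App. E).

> **Theorem 2 (Adaptation at every round).** Let $Z_0,\dots,Z_n$ be independent with drift profile $\varepsilon$, and let $\nu=\inf_{h\in\mathcal H}R_{P_0}(h)$. The learner $\mathcal A_{d+2}$ satisfies
> $$\mathbb E[L(Z)]\le500\,\big(\nu+\Phi_d(\varepsilon)\big).$$

The past distributions need not be realizable. For a high-probability bound we combine Lemma 3 with the forward and backward martingale method of Aden-Ali et al. (2023); see App. F.

> **Theorem 3 (High probability).** Let $\delta\in(0,1)$ and $D=d+\lceil\ln(4/\delta)\rceil$. There is a randomized learner, depending only on $\mathcal H$ and $\delta$, with the following property. Under the assumptions of Theorem 2, with probability at least $1-\delta$ its output $\bar g$ satisfies
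> $$R_{P_0}(\bar g)\le C\big(\nu+\Phi_D(\varepsilon)\big).$$

The usual unseen-point construction (App. G) shows that $\Phi_d$ is the right rate for each individual profile.

> **Proposition 1 (Optimality).** Let $d\ge2$. For every sequence $0=\varepsilon_0\le\dots\le\varepsilon_n$ and every learner, even one that knows $\varepsilon$, there are independent examples with drift profile $\varepsilon$ and $\nu=0$ on which the expected test loss is at least $\min\{1,\Phi_d(\varepsilon)\}/16$.

### 3.2 Why no weights need to be chosen

The rate $\Phi_d$ is the value of the best weighting of the past. With $w$ ranging over probability vectors on $\{0,\dots,n\}$,
$$\Phi_d(\varepsilon)=\min_w\Big(d\max_iw_i+\sum_iw_i\varepsilon_i\Big).\tag{4}$$
Indeed, sorting $w$ in nonincreasing order cannot increase the objective. On nonincreasing vectors the objective is linear, and each such vector is a mixture of uniform distributions on prefixes. Thus (3) competes with every window and every rate of exponential forgetting.

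**Change points.** Suppose $Z_0,\dots,Z_{m-1}$ are i.i.d. with $\nu=0$, and are independent of the older data, which is otherwise arbitrary. Theorem 1 with $k=0$ gives $\mathbb E[L(Z)]\le2d/m$. The classical bound for a learner that is told $m$ is $d/m$.

**Gradual drift.** If $\varepsilon_i=i\Delta$ and $\nu=0$, Theorem 2 gives error $O(d/n+\sqrt{d\Delta})$ without knowledge of $\Delta$. The corresponding drift term in Hanneke et al. (2015) is $\sqrt{d\Delta\log(1/(d\Delta))}$.

**Monotone profiles are needed.** No learner can compete with (4) when $\varepsilon_i$ is replaced by $d_{\rm TV}(P_i,P_0)$ itself. Take a single input and the two constant classifiers. Let the latest $\lfloor\sqrt n\rfloor$ labels be $1$ and all older labels be $0$. Whether the test label is $0$ or $1$, some window has value $O(n^{-1/2})$. Yet any learner has loss at least $1/2$ in one of the two cases.

## 4 Agnostic learning under unknown drift

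Theorem 2 multiplies the best risk $\nu$ by a constant. We now turn to excess risk, in the setting of §2.3. Define
$$\varphi_t=\min_{1\le m<t}\Big(\max_{1\le i\le m}\rho(Q_t,Q_{t-i})+\sqrt{d/m}\Big).$$
By the triangle inequality, $\varphi_t$ is at most the $t$-th summand in (2).

### 4.1 A single round

With noisy data, the analogue of Theorem 2 is false.

> **Proposition 2.** Let $\mathcal F=\{\xi\mapsto\xi,\ \xi\mapsto1-\xi\}$ on $\{0,1\}$, and let $t\ge17$. If a possibly randomized rule has $e_t\le K\varphi_t$ for all independent sequences, then $K\ge\frac16\sqrt{\lfloor\frac14\log_2(t-1)\rfloor}$.

This is the classical obstruction to pointwise adaptation (Lepski, 1990; Brown and Low, 1996), and App. H gives the short proof. The bound of Mazzetto and Upfal (2023) with $\delta=1/t$ loses a factor of the same order. Hence (2) cannot be obtained adaptively by matching it round by round.

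### 4.2 Cumulative risk

The obstruction disappears after summing over rounds.

> **Theorem 4 (Adaptation in cumulative risk).** There is a randomized rule with $\hat f_t\in\mathcal F$, depending only on $\mathcal F$, such that for all independent sequences and all $T\ge2$,
> $$\sum_{t=1}^Te_t\le C\sum_{t=2}^T\varphi_t.$$
> In particular, it satisfies (2) without knowing the $\Delta_t$ or $T$.

The rule restarts a base learner on every dyadic block and combines these learners by the recursive aggregation of Pasteris et al. (2024). The new step (App. I) charges the cost of each block with too much drift to the values of $\varphi_t$ on the block that follows it. Empirical risk minimization suffices as the base learner here. The swap argument extends the theorem to problems without uniform convergence, as explained at the end of App. I.

## 5 Related work

Learning under slow drift goes back to Bartlett (1992) and Helmbold and Long (1994). Long (1999) obtained the optimal rates for a known constant drift. His realizable result already analyzes the one-inclusion predictor on a fixed window of nearly exchangeable data. Mohri and Muñoz Medina (2012) replaced total variation by discrepancy, and Brock and Nagler (2026) prove fast rates for weighted risk minimization. In addition to the works in §2.3, adaptive windows are studied by Huang and Wang (2023) and Mazzetto (2024), again with logarithmic overheads.

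Our construction draws on several known ideas. Hanneke et al. (2015) also extend the window for as long as the data is nearly consistent with the class. Bousquet et al. (2021) run the one-inclusion predictor on labelings that avoid forbidden patterns. Small certificates of non-realizability are the subject of the dual Helly number of Bousquet et al. (2020). Definition 2 forces such certificates to exist for every class, which is what lets the swap argument handle a data-dependent window. For the failure of uniform convergence in partial concept classes, see Alon et al. (2021).

Within conformal prediction, Barber and Pananjady (2025) develop a block version of the swap for time series. Their guarantees concern coverage, whereas ours concern the error of the learned predictor.

## 6 Conclusions

For independent drifting data, knowledge of the drift is worth only a constant factor in the guarantees studied here. This holds at every round for realizable classification. In the agnostic case it holds for cumulative excess risk and fails at individual rounds.

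Our results are statistical: the learner (3) can take exponential time, and we have not optimized the constants. We also do not know whether Theorem 4 holds for a deterministic rule, or whether Theorem 2 extends to environments that drift in response to past observations.

## A Proof of Lemma 1

Fix $x\in\mathcal X^j$ with $j>r$, since smaller samples need no argument. Let $W=\{y:(x,y)\in\mathcal S\}$, and let $U\subseteq W$ be nonempty. A *pattern indicator* on a set of coordinates is the indicator that they take prescribed values.

**Pattern indicators on $r$ coordinates span $\mathbb R^U$.** Project $U$ onto any $r+1$ coordinates. The projection contains no pseudo-cube. We can therefore list it as $u_1,u_2,\dots$ so that each $u_a$ has a coordinate $i_a$ for which no later element differs from $u_a$ exactly at $i_a$.

The indicator of agreeing with $u_a$ outside $i_a$ equals $1$ at $u_a$ and $0$ at all later elements. These indicators form a triangular system, so they span all functions of the chosen $r+1$ coordinates on $U$.

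A pattern indicator on $s>r$ coordinates is the product of one on $r+1$ coordinates and one on the remaining $s-r-1$. On $U$ it is thus a linear combination of pattern indicators on $s-1$ coordinates. Downward induction from $s=j$ proves the claim.

**Counting lines.** A *line in direction $i$* is a set obtained by fixing all coordinates except $i$. Choose a basis of $\mathbb R^U$ consisting of pattern indicators on $r$ coordinates. The basis elements that do not use coordinate $i$ are linearly independent and constant on lines in direction $i$. Their number is therefore at most the number of such lines meeting $U$. Summing over $i$, at least $(j-r)|U|$ lines meet $U$.

**The predictor.** By Hall's theorem, we can assign to each $y\in W$ a set of $j-r$ lines through it, with no line assigned twice. Given $x$ and all labels but the $i$-th, guess the $i$-th label of the element to which that line is assigned. Guess arbitrarily if there is none. For every $y\in W$, at most $r$ of the $j$ guesses are wrong.

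Fix such a rule for each tuple $x$. To define $G(S)$ at an input, arrange that input and the points of $S$ in uniformly random order, and return the law of the guess. Then $G$ is order-invariant. For $S\in\mathcal S$, the sum $\sum_i\ell(G(S_{-i}),z_i)$ is the average number of wrong guesses over orderings of $S$, which is at most $r$. ∎

## B Proof of Lemma 2

The closure properties are (A1). For $k=0$, admissible samples of size $d+1$ are realizable, so the claim is the definition of $d$. Let $G_0$ be the resulting rule. Its leave-one-out loss is at most $d$ on every realizable sample.

Now let $k\ge d$. Suppose the admissible labelings of some $x\in\mathcal X^{41k}$ contain a pseudo-cube. Draw $y$ uniformly from it, and independently draw a uniform ordering of the coordinates.

For each set $E$ of $k$ coordinates, list the other $40k$ in this order. For $j=20k+1,\dots,40k$, guess the $j$-th label by sampling from $G_0$ trained on the first $j-1$ listed points. Let $M_E$ count the wrong guesses.

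Given all other labels, each label is uniform on at least two values. For fixed $E$, each guess is therefore wrong with conditional probability at least $1/2$ given the earlier labels and guesses. So $M_E$ stochastically dominates $\mathrm{Bin}(20k,1/2)$. Hoeffding's inequality and a union bound give
$$\mathbb P\Big(\min_EM_E\le2k\Big)\le\binom{41k}{k}e^{-6.4k}\le(41e^{-5.4})^k<\tfrac15.$$

On the other hand, each $y$ has a set $E(y)$ of $k$ coordinates whose deletion leaves a realizable sample. Given $y$, the remaining points are in uniform order, so the $j$-th guess is wrong with probability at most $d/j$. Hence $\mathbb E[M_{E(y)}]\le d\le k$. Markov's inequality gives $\mathbb P(M_{E(y)}\le2k)\ge1/2$, a contradiction. ∎

## C Proof of Lemma 3

Let $S=(z_i)_{i\in I}$. If $S=z$, every $z_{-i}$ is admissible and Lemma 1 applies directly.

Otherwise, let $z_b$ be the first entry after $S$. By (A3), some $T\subseteq I\cup\{b\}$ with $|T|\le r+1$ indexes an inadmissible sample. By (A1), $b\in T$, so $|T\cap I|\le r$.

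Take $i\in I\setminus T$. The prefix $S_{-i}$ of $z_{-i}$ is admissible. Every longer prefix contains the entries indexed by $T$ and is inadmissible. Thus $\mathcal A_k(z_{-i})=G(S_{-i})$. These indices contribute at most $r$ in total by Lemma 1, and those in $T\cap I$ contribute at most $1$ each. ∎

## D Proof of Theorem 1

For $z=(z_0,\dots,z_n)$ and $0\le i<m$, let $N_m(z)=\min\{m,N(z)\}$ and define
$$w_i(z)=\frac{\mathbf 1\{i<N_m(z)\}}{N_m(z)},\qquad F_i(z)=w_i(z)L(z),$$
with $w_i(z)=0$ if $N_m(z)=0$. Then $0\le F_i\le1/(i+1)$, and
$$\sum_{i<m}F_i(z)=L(z)\,\mathbf 1\{N_m(z)\ge1\}.\tag{5}$$

**The weight $w_i$ is unchanged by the $i$-th swap.** Prefixes of $z$ and $z^i$ of equal length at least $i+1$ agree up to order. If $(z_0,\dots,z_i)$ is admissible, then $N(z^i)=N(z)>i$. If it is not, both $N(z)$ and $N(z^i)$ are at most $i$. In either case $w_i(z^i)=w_i(z)$.

**Swapped losses are leave-one-out losses.** Let $i<N(z)$. The training part of $z^i$ differs from $z_{-i}$ only in the order of the first $i$ entries, and these form an admissible sample. The two sequences thus have the same longest admissible prefix up to order. Hence $L(z^i)=\ell(\mathcal A_k(z_{-i}),z_i)$, and Lemma 3 gives
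$$\sum_{i<m}F_i(z^i)=\sum_{i<m}w_i(z)L(z^i)\le\min\Big\{1,\frac{2r}{N_m(z)}\Big\}\,\mathbf 1\{N_m(z)\ge1\}.\tag{6}$$

By (1), $\mathbb EF_i(Z)\le\mathbb EF_i(Z^i)+d_{\rm TV}(Z,Z^i)/(i+1)$, and $Z^0=Z$. Sum over $i$, apply (5) and (6), and bound $L$ by $1$ on the event $N_m=0$. ∎

## E Proof of Theorem 2

**A reference window.** Fix $h\in\mathcal H$ and let $\eta_i=R_{P_0}(h)+\varepsilon_i$. This sequence is nondecreasing, and $h$ errs on $Z_i$ with probability at most $\eta_i$. For $D>0$, let $m$ be the largest element of $\{1,\dots,n+1\}$ with $\sum_{i=1}^{m-1}\eta_i\le D$. We claim that
$$D/m\le R_{P_0}(h)+\Phi_D(\varepsilon).\tag{7}$$
It suffices to show that $D+\sum_{i=1}^{m'-1}\eta_i\ge m'D/m$ for every $m'\le n+1$. This is clear for $m'\le m$. For $m'>m$, monotonicity of $\eta$ and maximality of $m$ give
$$\sum_{i=1}^{m'-1}\eta_i\ge\frac{m'-1}{m}\sum_{i=1}^{m}\eta_i>\frac{(m'-1)D}{m},$$
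and we add $D\ge D/m$. In the rest of this proof $D=d$ and $k=d+2$, so $r\le123d$.

**The oracle window is rarely short.** Let $B_j$ count the mistakes of $h$ on $Z_1,\dots,Z_j$. Let $\sigma$ be the first $j\le m-1$ with $B_j=d+1$, and let $\sigma=m$ if there is none. By (A2), $N_m\ge\sigma\ge1$.

For $1\le j\le m-1$, monotonicity gives $\sum_{i=1}^j\eta_i\le dj/(m-1)$. By independence,
$$\mathbb P(\sigma\le j)\le\frac{\mathbb E[B_j(B_j-1)]}{(d+1)d}\le\frac{\big(\sum_{i=1}^j\eta_i\big)^2}{d^2}\le\frac{j^2}{(m-1)^2}.$$
It follows that
$$\mathbb E\Big[\frac1\sigma\Big]=\frac1m+\sum_{j=1}^{m-1}\frac{\mathbb P(\sigma\le j)}{j(j+1)}\le\frac1m+\sum_{j=1}^{m-1}\frac{j}{(j+1)(m-1)^2}\le\frac2m,\tag{8}$$
where the last step uses $j/(j+1)\le(m-1)/m$.

**Paying for the swaps conditionally.** Fix $1\le i<m$. Define $\sigma_i$ like $\sigma$, but without counting a mistake at position $i$. Then $\sigma_i\ge\sigma$, and $\sigma_i$ depends only on $(Z_j)_{j\ne0,i}$.

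Whatever examples occupy positions $0$ and $i$, the hypothesis $h$ makes at most $d+2=k$ mistakes on the first $\sigma_i$ entries of the sequence. So, given $(Z_j)_{j\ne0,i}$, the function $F_i$ of App. D takes values in $[0,1/\sigma_i]$.

The conditional laws of these two positions under $Z$ and $Z^i$ are $P_0\otimes P_i$ and $P_i\otimes P_0$. Both are within $\varepsilon_i$ of $P_0\otimes P_0$ in total variation. Applying (1) conditionally,
$$\mathbb EF_i(Z)-\mathbb EF_i(Z^i)\le2\varepsilon_i\,\mathbb E[1/\sigma_i]\le2\varepsilon_i\,\mathbb E[1/\sigma].$$
Summing over $i$ and using (5), (6) and (8),
$$\mathbb E[L(Z)]\le\Big(2r+2\sum_{i=1}^{m-1}\varepsilon_i\Big)\,\mathbb E\Big[\frac1\sigma\Big]\le\frac{4(r+d)}m\le\frac{496\,d}{m}.$$
Apply (7) and take the infimum over $h$. ∎

## F Proof of Theorem 3

**The learner.** Set $k=3D$, so that $r<123D$, and let $q=\lfloor n/4\rfloor$. Draw a uniform permutation $\pi$ of $\{1,\dots,n\}$. Let $g_j$ be the output of $\mathcal A_k$ on the examples with indices $\pi(1),\dots,\pi(j)$, **listed in order of age**. Output $\bar g=\frac1q\sum_{j=q}^{2q-1}g_j$, or any predictor if $q=0$.

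Fix $h\in\mathcal H$, and take $\eta$ and $m$ as in (7). Let $M=m-1$ and $W=\{1,\dots,M\}$. If $M<8D$, then $D/m\ge1/8$ and the claim is trivial by (7). Assume $M\ge8D$, which implies $q\ge n/8$. For $q\le j<2q$, define
$$\ell_j=\mathbf 1\{\pi(j+1)\in W\}\,\ell(g_j,Z_{\pi(j+1)}).$$
We exclude four events, each of probability at most $e^{-D}\le\delta/4$.

**1. The window is admissible.** The number $B$ of mistakes of $h$ on $W$ satisfies $\mathbb Ee^B\le e^{(e-1)D}$, so $\mathbb P(B>3D)\le e^{-D}$. Outside this event, $(Z_i)_{i\in W}$ is admissible by (A2).

**2. Backward bound.** Condition on data for which $(Z_i)_{i\in W}$ is admissible, and reveal $\pi$ from its last entry. The values $\pi(j+2),\dots,\pi(n)$ determine every $\ell_{j'}$ with $j'>j$. Given these values, $\pi(j+1)$ is uniform on the remaining $j+1$ indices.

Among those indices, the ones in $W$ form an admissible prefix in order of age. By Lemma 3, the conditional mean of $\ell_j$ is at most $2r/(j+1)\le2r/q$. Since $e^u\le1+2u$ on $[0,1]$, iterating gives $\mathbb E\exp(\sum_j\ell_j)\le e^{4r}$. Outside an event of probability $e^{-D}$,
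$$\sum_j\ell_j\le4r+D.$$

**3. Forward bound.** Now drop the conditioning on the data. Let $\mu_j$ be the conditional mean of $\ell_j$ given $\pi(1),\dots,\pi(j)$ and the examples at these indices. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E\exp(\sum_j(\mu_j/2-\ell_j))\le1$. Outside an event of probability $e^{-D}$,
$$\sum_j\mu_j\le2\sum_j\ell_j+2D.$$

**4. Much of the window is unused.** The count $V=|W\setminus\{\pi(1),\dots,\pi(2q)\}|$ is hypergeometric with mean at least $M/2$. Hoeffding's inequality gives $\mathbb P(V<M/4)\le e^{-M/8}\le e^{-D}$.

**Conclusion.** By independence, (1) and $\sum_{i\in W}\varepsilon_i\le D$,
$$\mu_j=\frac1{n-j}\sum_{i\in W\setminus\{\pi(1),\dots,\pi(j)\}}R_{P_i}(g_j)\ \ge\ \frac{V R_{P_0}(g_j)-D}{n}.$$
Outside the four events, summing over $j$ gives $\frac qn\big(VR_{P_0}(\bar g)-D\big)\le8r+4D$. Therefore
$$R_{P_0}(\bar g)\le\frac{4(64r+33D)}M\le\frac{CD}m.$$
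By (7), the theorem holds with $R_{P_0}(h)$ in place of $\nu$. Let $R_{P_0}(h)$ decrease to $\nu$ and use continuity of probability. ∎

## G Proof of Proposition 1

Choose $x_1,\dots,x_d$ whose realizable labelings contain a pseudo-cube. These points are necessarily distinct. Draw $y$ uniformly from the pseudo-cube.

Write $\Phi=\Phi_d(\varepsilon)$, $\gamma=\min\{1,\Phi\}/4$ and $\gamma_i=(\gamma-\varepsilon_i)_+$. Let $P_i$ give mass $\gamma_i/(d-1)$ to each $(x_j,y_j)$ with $j<d$, and the remaining mass to $(x_d,y_d)$. Then $\nu=0$ and $d_{\rm TV}(P_i,P_0)=\gamma-\gamma_i\le\varepsilon_i$.

The indices $i\ge1$ with $\varepsilon_i<\Phi$ form a possibly empty prefix $\{1,\dots,m-1\}$. By the definition of $\Phi$,
$$\sum_{i=1}^n\gamma_i\le\frac14\sum_{i=1}^{m-1}(\Phi-\varepsilon_i)\le\frac d4\le\frac{d-1}2.$$
So each $x_j$ with $j<d$ is absent from the training data with probability at least $1/2$. In that case the data depends on $y$ only through its other coordinates, and the expected loss at $x_j$ is at least $1/2$. The expected test loss, averaged over $y$, is thus at least $\gamma/4$. The same bound holds for some fixed $y$. ∎

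## H Proof of Proposition 2

Here $d=1$. Let $n=t-1$ and $m=\lfloor\frac14\log_2n\rfloor\ge1$. Let $E$ be the event that the rule picks $\xi\mapsto1-\xi$ at time $t$.

If all observations are Bernoulli$(1/3)$, then $e_t=\mathbb P(E)/3$ and $\varphi_t=n^{-1/2}$. Thus $\mathbb P(E)\le3K/\sqrt n$.

Let $\mathbb P'$ instead make $\xi_{t-m},\dots,\xi_t$ Bernoulli$(2/3)$. Then $e_t=\mathbb P'(E^c)/3$ and $\varphi_t\le m^{-1/2}$, so $\mathbb P'(E^c)\le3K/\sqrt m$. The likelihood ratio of the training data is at most $2^m$. Since $\sqrt n\ge4^m$,
$$\mathbb P'(E)\le2^m\cdot3K/\sqrt n\le3K\,2^{-m}\le3K/\sqrt m.$$
Adding the two bounds gives $1\le6K/\sqrt m$. ∎

## I Proof of Theorem 4

We use two published facts.

- For independent observations and a $[0,1]$-valued class of pseudo-dimension $d$, there is a universal $c$ with $\mathbb E\sup_f\big|\frac1u\sum_{s=1}^u(f(\xi_s)-Q_sf)\big|\le c\sqrt{d/u}$ (Hanneke and Yang, 2019, Lemma 2).
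- With two experts and losses in $[0,1]$, exponential weights tuned to horizon $H$ has regret at most $\sqrt H$ at all times up to $H$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**The rule.** A *block* is an integer interval $[a2^j,(a+1)2^j)$ with $a\ge1$ and $j\ge0$. The blocks with $a=1$ are *roots*, and they partition the positive integers. Each non-singleton block has its two halves as children.

For $t\in J$, let $f_{J,t}$ minimize the empirical risk on $\{\xi_s:s\in J,\ s<t\}$, and let it be arbitrary if this set is empty. Minimization to within $1/u$ on $u$ points is enough.

Define distributions $\mu_{J,t}$ over $\mathcal F$ recursively, following Pasteris et al. (2024). For a singleton, $\mu_{J,t}$ is the point mass at $f_{J,t}$. Otherwise it mixes that point mass with $\mu_{J',t}$, where $J'$ is the child containing $t$. The mixing uses exponential weights, started at the beginning of $J$ with horizon $|J|$. The loss of a distribution $\mu$ at time $t$ is $\int f(\xi_t)\,d\mu(f)$. The rule draws $\hat f_t$ from the distribution of the root containing $t$.

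**Reduction to split blocks.** Fix $T$. Let $\operatorname{diam}J$ be the largest $\rho(Q_s,Q_t)$ over $s,t\in J\cap[1,T]$, or $0$ if this set is empty. Let $B(J)$ and $E(J)$ be the total expected excess risks of $f_{J,t}$ and $\mu_{J,t}$ over $t\in J\cap[1,T]$.

By the first fact, the minimizer on $u\ge1$ points of $J$ has expected excess risk at most $2c\sqrt{d/u}+1/u+2\operatorname{diam}J$. Summing over $u$,
$$B(J)\le C\sqrt{d|J|}+3|J|\operatorname{diam}J.\tag{9}$$
For singletons $E(J)=B(J)$. For a block with children $J'$ and $J''$, the second fact gives
$$E(J)\le\sqrt{|J|}+\min\{B(J),\,E(J')+E(J'')\}.\tag{10}$$

Starting from the roots that meet $[1,T]$, recursively *split* $J$ whenever $\operatorname{diam}J>\sqrt{d/|J|}$. Singletons are never split. By (9) and (10), each resulting leaf has $E(J)\le C\sqrt{d|J|}$. Each leaf is a root or a child of a split block, and the sum of $\sqrt{|J|}$ over these roots is at most $4\sqrt T$. Unrolling (10),
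$$\sum_{t=1}^Te_t\le C\Big(\sqrt{dT}+\sum_{J\text{ split}}\sqrt{d|J|}\Big).\tag{11}$$

**Charging a split block to its successor.** Let $J^+$ be the next block of the same length as $J$. Split blocks meet $[1,T]$ and have length at most $T$. For each length, at most two of them have $J^+\not\subseteq[1,T]$. Together these contribute at most $8\sqrt{dT}$ to the sum in (11).

Let $J$ be any other split block, and let $t\in J^+$. Consider a window $\{t-m,\dots,t-1\}$. If it contains $J$, the triangle inequality gives $\max_{i\le m}\rho(Q_t,Q_{t-i})\ge\frac12\operatorname{diam}J$. If it does not, then $m<2|J|$. Hence
$$\sqrt{d/|J|}\le2\varphi_t\qquad\text{for all }t\in J^+.$$

For a fixed $t$, the blocks with $t\in J^+$ have distinct lengths. Their values $\sqrt{d/|J|}$ are therefore distinct terms of a geometric sequence with ratio $2^{-1/2}$. It follows that
$$\sum_{\substack{J\text{ split}\\J^+\subseteq[1,T]}}\sqrt{d|J|}=\sum_{t=2}^T\ \sum_{\substack{J\text{ split}\\ t\in J^+\subseteq[1,T]}}\sqrt{\frac d{|J|}}\le\frac{2}{1-2^{-1/2}}\sum_{t=2}^T\varphi_t.$$
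Finally, $\varphi_t\ge\sqrt{d/(T-1)}$ for $2\le t\le T$, so $\sqrt{dT}\le\sqrt2\sum_{t=2}^T\varphi_t$. Substituting into (11) proves the theorem. ∎

**Without uniform convergence.** The base learner enters only through (9). Suppose an order-invariant learner with losses in $[0,1]$ has leave-one-out loss at most $\inf_f\sum_if(z_i)+\sqrt{du}$ on every sample of size $u$. Measure drift by $\rho=d_{\rm TV}$.

Swap the test point with each of the $u-1$ earlier points of $J$, and average. By (1), the swaps cost at most $2\operatorname{diam}J$. Moving the comparator's risk to $Q_t$ costs another $\operatorname{diam}J$. The excess risk is thus at most $\sqrt{d/u}+3\operatorname{diam}J$, which gives (9). The bound of Theorem 4 therefore holds, with total variation drift, for the same aggregation of any such learner.
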